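# Learning by d + 1 Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning by distances, a student presents hypotheses and is told, to within γ, how far each is from the target. Ben-David, Itai and Kushilevitz showed that a class of VC-dimension $d$ can be learned to accuracy ε with $O(\varepsilon^{-d})$ such queries.

Suppose that the distribution is known and atomless, and that any measurable set may be presented. We prove that $d+1$ queries then suffice for every ε, at a very fine precision depending only on $d$ and ε. For classes closed under complement $d$ queries suffice, and this is optimal for deterministic students. A randomized student needs only one query.

For fixed $d$ and $\gamma\le c\,\varepsilon/\log^2(1/\varepsilon)$, we show that the worst-case number of queries is $1+\gamma^2/\varepsilon^{d+1}$, up to logarithmic factors.

The structure theorem behind the bound $d+1$ also extends Kolmogorov's superposition theorem to concept classes. The VC-dimension replaces the number of variables, and the $2d+1$ inner functions are uniform limits of probability measures.

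## 1 Introduction

A point of $\mathbb R^n$ is determined by its distances from $n+1$ suitably placed points. Ben-David, Itai and Kushilevitz [4, Example 2] use this to show that the number of queries in their model need not grow with the required accuracy. For the spaces that motivate the model, in which the distance between two sets is the probability of their symmetric difference, they obtain a very different bound. Their student searches through a net and asks $O(\varepsilon^{-d})$ queries [4, Theorem 4]. We show that the Euclidean behavior is in fact shared by every class of finite VC-dimension.

For example, suppose that an examiner has a halfspace of $\mathbb R^n$ in mind, and reports only the error rate of each classifier submitted to her. The distribution may have any known density. If her reports are precise enough, $n+1$ submissions locate the halfspace to any desired accuracy, and no deterministic method manages with $n$. The upper bound uses only the VC-dimension of halfspaces and their closure under complement.

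Our main results assume a known atomless distribution and allow queries outside the class. Let the class have VC-dimension $d$.

- At a precision depending only on $d$ and ε, $d+1$ adaptive queries suffice. If the class is closed under complement, $d$ suffice (Theorem 2).
- For every $r$ there are $r$ queries such that, whatever the target, all but $d$ of the replies *individually* determine it to within ε (Theorem 3). Here the precision also depends on $r$. The number $d$ cannot be lowered.
- For fixed $d$, we determine the worst-case tradeoff between precision and queries up to logarithmic factors, for $\gamma\le c\,\varepsilon/\log^2(1/\varepsilon)$ (Theorems 5 and 6).

The precision supplied by our proof of the first two results is extremely fine. The third result shows how much precision is unavoidable.

The first two results come from a general position property (Theorem 1). A line cannot cut three small discs placed generically in the plane. We prove an analogue for every class of finite VC-dimension. One can choose any number of cells, which together represent the distribution, so that no concept cuts more than $d$ of them substantially.

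The same property yields a superposition theorem (Theorem 7). Every continuous function on the closure of the class has the form $\sum_{j=1}^{2d+1}\Phi_j(\varphi_j(t))$. The $\Phi_j$ are continuous functions of one variable, and the $\varphi_j$ are fixed uniform limits of probability measures. Kolmogorov's theorem [13] is the case of $d$ independent thresholds.

Under a known distribution, distance queries are equivalent to statistical queries [8]. The characterizations in [6, 7, 19] hold up to polynomial factors, and so do not identify the least number of queries. Moran and Nesterova [16] study the limiting error attainable from approximate distances in general metric spaces. Krieg, Novak and Ullrich [14] locate a vector with logarithmically many adaptive *arbitrary* continuous measurements. Example 1 shows that deterministic distance queries cannot match this.

The closest earlier results are the embedding theorems of Mañé [15] and of Hunt and Kaloshin [11]. Together with entropy bounds, their method gives $2d+1$ non-adaptive queries. We include that argument as Theorem 5(2) and do not claim it as new. Adams and Nobel [1] find partitions in which every concept of a VC class has a boundary of small *measure*. We need to bound the *number* of sampled cells that a concept cuts. Encoding many labels in one score is known for finite test sets [2], and the underlying device goes back to [13].

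Section 2 fixes the model, and Section 3 proves the structure theorem. Sections 4 and 5 treat the number of queries and the precision. Section 6 treats superpositions.

## 2 Preliminaries

Let $(Y,\mathcal X,P)$ be a probability space, and put $\rho(s,t)=P(s\triangle t)$. A *concept class* is a nonempty family $\mathcal C\subseteq\mathcal X$. No further measurability condition is imposed. Unless stated otherwise, $P$ is atomless, $\mathcal C$ has VC-dimension at most $d$, with $d\ge1$, and $0<\varepsilon\le 1/2$. Throughout,

$$k=\begin{cases}d-1&\text{if }\mathcal C\text{ is closed under complement},\\ d&\text{otherwise.}\end{cases}$$

**Definition 1:** *A student knows $P$ and $\mathcal C$, and adaptively presents sets $h_1,\dots,h_\ell\in\mathcal X$. The reply to $h_i$ is any number within γ of $\rho(h_i,t)$, where $t\in\mathcal C$ is the target. The student* $(\varepsilon,\gamma)$-learns *$\mathcal C$ if it always outputs a set within ε of $t$. It is* oblivious *if its queries do not depend on the replies.*

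Students are deterministic unless we say otherwise. For a randomized student, the target is fixed before the coins are tossed. In [4] the final hypothesis counts as a query, so one should add 1 to our upper bounds when comparing.

A concept is *consistent* if all the replies would be legal were it the target. If every two consistent concepts are within ε of each other, the student can output any of them.

An *η-net* is a subset of $\mathcal C$ that has a member within η of every concept. We use three known facts.

**Lemma 1:**

1. **(Haussler [10])** *For $0<\eta\le1$ there is an η-net of size at most $A_d\eta^{-d}$, where $A_d$ depends only on $d$.*
2. **(Uniform convergence; see [20, Section 8.3])** *Let $\mathcal D$ be a countable class of VC-dimension at most $d'$, with $d'\ge1$. The empirical measure $\hat P$ of $m$ independent points satisfies $\mathbb E\sup_{s\in\mathcal D}|\hat P(s)-P(s)|=O(\sqrt{d'/m})$.*
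3. **(Chazelle–Welzl [9])** *Any $n\ge2$ members of $\mathcal C$ can be ordered $c_0,\dots,c_{n-1}$ so that each point of $Y$ lies in $O_d(n^{1-1/d}\log^2n)$ of the sets $c_i\triangle c_{i+1}$.*

The third item is the spanning path theorem, applied with concepts as points and points as ranges. By Sauer's lemma, the dual shatter function of that system has degree at most $d$.

Let $K$ be the closure of $\mathcal C$ in $(\mathcal X,\rho)$, with sets at distance 0 identified. It is complete and totally bounded, hence compact.

The next lemma allows the student to work with bounded functions in place of sets.

**Lemma 2:** *Let $\mathcal C$ be totally bounded. For every measurable $f:Y\to[-1,1]$ and $\gamma>0$ there is $h\in\mathcal X$ such that*
$$\Big|\rho(h,t)-P(h)-\int_t f\,dP\Big|\le\gamma\qquad\text{for all }t\in K.$$

**Proof:** We have $\rho(h,t)-P(h)=\int_t(1-2\cdot\mathbf 1_h)\,dP$. Consider the partition generated by a finite $\gamma/2$-net. As $P$ is atomless, we can choose $h$ with $P(h\cap B)=\frac12\int_B(1-f)\,dP$ for every cell $B$. The function $1-2\cdot\mathbf 1_h-f$ then integrates to zero over each member of the net. It is bounded by 2 in absolute value, and the claim follows. □

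## 3 The Structure of Classes of Finite VC-Dimension

**Definition 2:** *Let $P(B)>0$ and $0<\zeta<1/2$. A set $t$* ζ-cuts *$B$ if $\zeta<P(t\mid B)<1-\zeta$. Otherwise the* label *of $t$ on $B$ is the integer nearest to $P(t\mid B)$.*

If $s$ and $t$ have the same label on $B$, then
$$P(s\triangle t\mid B)\le2\zeta. \tag{1}$$

The order of the quantifiers in the following theorem matters: ζ may be chosen after the number of cells.

**Theorem 1:** *For all positive integers $d,r,a$ and every $\eta>0$ there is $m_0$ such that, for all $m\ge m_0$ and $0<\zeta<1/2$, there are $\mu>0$ and $n$ with the following property.*

*Let $P$ be any distribution, possibly with atoms. Let $\mathcal C$ have VC-dimension at most $d$, and let $\mathcal A$ be a measurable partition of $Y$ into at most $a$ sets. Then some partition generated by $\mathcal A$ and at most $n$ concepts has cells $B_{ji}$ ($j\le r$, $i\le m$, repetitions allowed) such that:*

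1. *$P(B_{ji})\ge\mu$ for all $j,i$.*
2. *Each $t\in K$ ζ-cuts $B_{ji}$ for at most $k$ pairs $(j,i)$.*
3. *For all $j\le r$, $s,t\in K$ and $A\in\mathcal A$, the measure $P_j=\frac1m\sum_iP(\,\cdot\mid B_{ji})$ is within η of $P$ on each of the sets $s\triangle t$, $t\cap A$ and $A$.*

**Proof:** Put $M=rm$, and require $m_0\ge d+1$. We construct a rapidly refining sequence of partitions, stop where a bounded quantity almost stabilizes, and then draw cells at random. This way of choosing a partition is familiar from the strong regularity lemma [3].

*The partitions.* Define $n_0=0$ and
$$\mu_l=\frac1{4Ma2^{n_l}},\qquad n_{l+1}=n_l+2\big\lceil A_d(\zeta\mu_l/2)^{-d}\big\rceil .$$
Let $N_0=\emptyset$. Obtain $N_{l+1}$ from $N_l$ by adding a $\zeta\mu_l/2$-net. If $\mathcal C$ is closed under complement, add the complements of the net's members too. By Lemma 1(1) we may take $|N_l|\le n_l$.

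Let $\mathcal B_l$ be the partition generated by $\mathcal A$ and $N_l$. A *random cell* is the cell containing a $P$-random point. There are at most $a2^{n_l}$ cells, so a random cell has mass below $\mu_l$ with probability at most $1/(4M)$.

*Bad boxes.* A *box* is a product of $d+1$ cells of $\mathcal B_l$. Call it *bad* if all its factors have mass at least $\mu_l$, and some $t\in K$ ζ-cuts its first $k+1$ factors. Let $p_l$ be the total $P^{d+1}$-measure of the bad boxes.

For $y\in Y^{d+1}$, let $R_l(y)\subseteq\{0,1\}^{d+1}$ be the set of patterns induced on $y$ by members of $N_l$. Put $E_l=\mathbb E|R_l(y)|$. The sets $R_l(y)$ increase with $l$. We claim that
$$E_{l+1}-E_l\ge(\zeta/2)^{d+1}p_l. \tag{2}$$

Fix a bad box and a witness $t$. The set $R_l(y)$ is the same for all $y$ in the box. It misses some pattern σ, since no $d+1$ points are shattered. Choose $t'\in N_{l+1}$ with $\rho(t,t')\le\zeta\mu_l/2$. In each of the first $k+1$ factors, both $t'$ and its complement have conditional measure at least $\zeta/2$.

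If $k=d$, it follows that $t'$ induces σ on at least a $(\zeta/2)^{d+1}$ fraction of the box. If $k=d-1$, replace $t'$ by its complement if necessary, so that it agrees with the last bit of σ on at least half of the last factor. The same bound follows. On this fraction of the box $|R_{l+1}|\ge|R_l|+1$. Summing over bad boxes gives (2).

Let $I=\lceil4M^{d+1}(4/\zeta)^{d+1}\rceil$. As $0\le E_l\le2^{d+1}$, some $l<I$ has $E_{l+1}-E_l\le2^{d+1}/I$. For this $l$, (2) gives $p_l\le1/(4M^{d+1})$. Set $\mu=\mu_I$ and $n=n_I$. These numbers do not depend on $P$ or $\mathcal C$.

*The cells.* Draw $M$ independent points $y_{ji}$, and let $B_{ji}$ be their cells in $\mathcal B_l$. With probability at least $3/4$, all these cells have mass at least $\mu_l$. With probability at least $3/4$, no ordered tuple of $d+1$ distinct indices gives a bad box. Together these events imply items 1 and 2.

For item 3, let $\mathcal D$ consist of the sets listed there, with $s,t\in\mathcal C$. By Sauer's lemma its VC-dimension is at most some $d'=d'(d,a)$. Given the cells, $P_j$ is the conditional expectation of the empirical measure of $y_{j1},\dots,y_{jm}$. Jensen's inequality and Lemma 1(2) therefore give
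$$\mathbb E\sup_{s\in\mathcal D}|P_j(s)-P(s)|=O\big(\sqrt{d'/m}\big).$$
Here it suffices to consider finite subclasses of $\mathcal D$, since there are only finitely many choices of cells.

Take $m_0$ large in terms of $d',r,\eta$. By Markov's inequality, all $r$ suprema are then at most η with probability at least $3/4$. The bound extends from $\mathcal C$ to $K$ because $P_j$ is ρ-continuous. All three items thus hold with probability at least $1/4$. □

## 4 The Number of Queries

Fix one group of cells $B_1,\dots,B_m$ from Theorem 1, and put
$$v(t)=\big(P(t\mid B_1),\dots,P(t\mid B_m)\big).$$
Let $\Sigma_k$ be the set of points of $[0,1]^m$ with at most $k$ non-integer coordinates. It is the union of the $k$-dimensional faces of the cube. By item 2, $v(t)$ is within ζ of $\Sigma_k$ in the maximum norm.

Call $w\in[0,1]^m$ a *probe* if $\sum_iw_i\le1$. The function
$$f_w=\mu\sum_i w_i\,\mathbf 1_{B_i}/P(B_i)$$
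takes values in $[0,1]$, and $\int_tf_w\,dP=\mu\langle w,v(t)\rangle$. By Lemma 2,

$$\text{one query determines }\langle w,v(t)\rangle\text{ to within }2\gamma/\mu. \tag{3}$$

It remains to locate a point of $\Sigma_k$ by linear measurements.

**Lemma 3:** *For $0\le k<m$ there are $\theta>0$ and an adaptive rule for choosing probes $w_1,\dots,w_{k+1}$ with the following property. Whatever numbers $b_1,\dots,b_{k+1}$ are returned, the set*
$$\{z\in\Sigma_k:\ |\langle w_i,z\rangle-b_i|\le\theta\text{ for all }i\}$$
*has diameter at most $1/4$ in the maximum norm.*

**Proof:** Let the first $k$ probes be the rows of a scaled $k\times m$ Vandermonde matrix $V$, all of whose $k\times k$ minors are nonzero. Let $J$ be the number of $k$-dimensional faces. The matrix $V$ maps the affine hull of each such face bijectively onto $\mathbb R^k$. Let λ be a common Lipschitz constant for the inverse maps.

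For each face $F$, let $p_F$ be the point of its affine hull with $Vp_F=(b_1,\dots,b_k)$. When $k=0$, this is the vertex $F$ itself. A point of $F$ satisfying the first $k$ constraints is within $\lambda\theta$ of $p_F$.

Put $\kappa=1/(mJ^2)$. For $u\ne0$, a uniformly random $w\in[0,1/m]^m$ satisfies $|\langle w,u\rangle|<\kappa\|u\|_\infty$ with probability at most $2\kappa m$. There are fewer than $J^2/2$ pairs of faces. Hence the last probe can be chosen so that
$$|\langle w_{k+1},p_F-p_{F'}\rangle|\ge\kappa\|p_F-p_{F'}\|_\infty\qquad\text{for all }F,F'.$$
If $z\in F$ and $z'\in F'$ satisfy all the constraints, the left side is at most $2\theta+2\lambda\theta$. Therefore
$$\|z-z'\|_\infty\le2\lambda\theta+(2\theta+2\lambda\theta)/\kappa,$$
which is at most $1/4$ for small θ. □

**Theorem 2:** *For all $d$ and ε there is $\gamma>0$ such that, under every atomless distribution, every class of VC-dimension at most $d$ is $(\varepsilon,\gamma)$-learnable with $d+1$ queries. If the class is closed under complement, $d$ queries suffice.*

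**Proof:** Apply Theorem 1 with $r=a=1$ and $\eta=\varepsilon/2$. Choose $m\ge\max(m_0,8d/\varepsilon)$, take θ from Lemma 3, and put
$$\zeta=\min(\varepsilon/8,\ \theta/2),\qquad\gamma=\mu\theta/4.$$
The student follows the rule of Lemma 3, obtaining each $b_i$ by (3).

Let $s,t$ be consistent concepts. Each of $v(s),v(t)$ is within ζ of a point of $\Sigma_k$. These two points satisfy the constraints of Lemma 3, because $\zeta+2\gamma/\mu\le\theta$. Thus
$$\|v(s)-v(t)\|_\infty\le1/4+2\zeta<1-2\zeta.$$
It follows that $s$ and $t$ have the same label on every cell that neither cuts. There are at most $2k$ other cells. By (1) and item 3,
$$\rho(s,t)\le\eta+2k/m+2\zeta\le\varepsilon.\qquad\square$$

The number $d$ cannot be reduced.

**Example 1:** Let $P$ have a density on $\mathbb R^n$. Let $\mathcal C$ consist of the open and closed halfspaces, together with $\emptyset$ and $\mathbb R^n$. Here $d=n+1$, and Theorem 2 gives $n+1$ queries.

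Suppose that a student asks only $n$ queries, and answer $1/2$ to each. This determines $h_1,\dots,h_n$. For $z\in S^n$ put $t_z=\{y:z_0+\sum_i z_iy_i>0\}$. The map $z\mapsto(\rho(h_i,t_z)-1/2)_{i\le n}$ is continuous and odd, so by the Borsuk–Ulam theorem it has a zero $z$. Both $t_z$ and $t_{-z}$ are consistent, and their distance is 1. Hence $n+1$ queries are necessary for every $\varepsilon<1/2$, even when $\gamma=0$.

The next example shows why we exclude atoms and allow queries outside the class.

**Example 2:** Let $\mathcal C$ consist of $N$ disjoint sets of mass $1/N$, and let $\varepsilon<1/N$. The VC-dimension is 1. If the sets are single points, each query has at most two possible exact replies, so $\log_2N$ queries are needed. If the queries must belong to $\mathcal C$, then $N-1$ are needed.

### 4.1 Learning from a Single Distance

**Theorem 3:** *For all $d,r,\varepsilon$ there is $\gamma>0$ with the following property. For every atomless $P$ and every $\mathcal C$ of VC-dimension at most $d$, there are sets $h_1,\dots,h_r$ and maps $D_1,\dots,D_r:\mathbb R\to\mathcal C$ such that, for each $t\in\mathcal C$, all but at most $k$ indices $j$ satisfy*
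$$|b-\rho(h_j,t)|\le\gamma\ \Longrightarrow\ \rho(D_j(b),t)\le\varepsilon .$$

**Proof:** Apply Theorem 1 with $a=1$, $\eta=\varepsilon/2$, $m=m_0$ and $\zeta=\min(\varepsilon/4,2^{-m-2})$. Put $\gamma=\mu2^{-m-4}$. Let $h_j$ realize the probe $w_i=2^{-i}$ on the $j$-th group of cells.

For all but $k$ values of $j$, the target cuts no cell of group $j$. Let $x_1,\dots,x_m$ be its labels on such a group. By (3), the reply determines $\sum_i2^{-i}x_i$ to within $\zeta+2\gamma/\mu<2^{-m-1}$. It therefore determines all the labels. Let $D_j$ return a concept that cuts no cell of the group and has these labels. By (1) and item 3, this concept is within $2\zeta+\eta\le\varepsilon$ of $t$. □

**Corollary 1:** *For all $d,\varepsilon$ and $\delta>0$ there is $\gamma>0$ such that, under every atomless distribution, every class of VC-dimension at most $d$ is $(\varepsilon,\gamma)$-learned*

1. *with probability at least $1-\delta$, by a randomized student that asks one query;*
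2. *by an oblivious student that asks $2k+1$ queries.*

**Proof:** For the first part, take $r=\lceil d/\delta\rceil$ and present a random $h_j$. For the second, take $r=2k+1$ and accuracy $\varepsilon/2$. Any two consistent concepts share an index $j$ that is exceptional for neither. Both are then within $\varepsilon/2$ of the output of $D_j$. □

**Example 3:** Oblivious students may need $2d$ queries. Give $Y=\{1,\dots,d\}\times\{0,1,2\}\times[0,1]$ the uniform distribution. A concept chooses, for each $i$, one set $\{i\}\times\{l\}\times[0,x)$. No two points with the same $i$ are shattered, so the VC-dimension is $d$.

The choices for one $i$ form a tripod, with leg $l$ and height $x$. Walk around it at unit speed, going out and back along each leg in turn. Two positions half a circuit apart are always at distance 1 in the tripod. For a complex number $z$ with $|z|\le1$, take the position at a fraction $\arg z/2\pi$ of the circuit, and multiply its height by $|z|$.

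Doing this for each $i$ gives a continuous map $z\mapsto t_z$ on $S^{2d-1}\subset\mathbb C^d$, with
$$\rho(t_z,t_{-z})=\frac1{3d}\sum_i|z_i|\ge\frac1{3d}.$$
By the Borsuk–Ulam theorem, any $2d-1$ fixed queries have the same distances to $t_z$ and $t_{-z}$ for some $z$. They therefore do not suffice when $\varepsilon<1/(6d)$.

It also follows that the bound of $d$ exceptional indices in Theorem 3 is best possible. A bound of $d-1$ would give an oblivious student with $2d-1$ queries.

### 4.2 The Relation to PAC Learnability

If the precision may depend on the class, the one-query result needs no bound on the dimension.

**Theorem 4:** *Let $P$ be atomless, and let $\mathcal C$ be any concept class. Then $\mathcal C$ is PAC-learnable with respect to $P$ if and only if, for all $\varepsilon,\delta>0$, there is $\gamma>0$ such that a randomized student $(\varepsilon,\gamma)$-learns $\mathcal C$ from one query with probability at least $1-\delta$.*

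**Proof:** By Benedek and Itai [5], PAC-learnability with respect to $P$ is equivalent to total boundedness.

Suppose that a PAC student uses $m$ examples and fails with probability at most $\delta/2$. Put $\zeta=2^{-m-2}$ and $\eta=\delta\zeta/(4m)$. Take the partition generated by a finite η-net, and let μ be its least positive cell mass. Draw $y_1,\dots,y_m$ from $P$, and let $B_i$ be their cells.

Let $t'$ be a net point within η of the target $t$. By Markov's inequality, except with probability $m(\eta/\zeta+\eta)\le\delta/2$, every $i$ satisfies $P(t\triangle t'\mid B_i)\le\zeta$ and $y_i\notin t\triangle t'$. In that case $t$ has label $\mathbf 1_t(y_i)$ on $B_i$. One query recovers these labels, as in Theorem 3, and we pass them to the PAC student.

Conversely, take $\delta=1/2$ and let the teacher round to multiples of γ. With its coins fixed, the student has at most $2+1/\gamma$ possible outputs. Consider a finite family of concepts whose mutual distances exceed $2\varepsilon$. Each output is within ε of at most one of them. Averaging over the coins bounds the size of the family by $2(2+1/\gamma)$. Thus $\mathcal C$ is totally bounded. □

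A footnote in [4] proposes that a student who does not know the metric should first gather information about it. Because the constants of Theorem 1 are uniform, unlabeled examples are enough for this. A *randomized hypothesis* is a measurable function $g:Y\to[0,1]$, and its distance from $t$ is $\int|g-\mathbf 1_t|\,dP$.

**Corollary 2:** *For all $d,\varepsilon,\delta$ there are $u$ and $\gamma'>0$ such that every countable class of VC-dimension at most $d$ has a student with the following guarantee. Under any unknown distribution, possibly with atoms, it sees $u$ unlabeled examples, presents $k+1$ randomized hypotheses at precision $\gamma'$, and reaches accuracy ε with probability at least $1-\delta$.*

**Proof:** Run the student of Theorem 2 for the empirical distribution $\hat P$ and accuracy $\varepsilon/2$. Let γ be its precision, and put $\gamma'=\gamma/2$. Atomlessness was used only in Lemma 2. In place of that lemma, present $g=(1-f_w)/2$, for which $|g-\mathbf 1_t|=g+f_w\mathbf 1_t$.

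This function is constant on the cells generated by at most $n+1$ concepts. All such cells form a countable class whose VC-dimension is bounded in terms of $n$ and $d$. For large $u$, Lemma 1(2) shows that, with probability at least $1-\delta$, $P$ and $\hat P$ agree on all of them to within $2^{-n-2}\min(\gamma,\varepsilon)$. Every reply is then legal for $\hat P$ at precision γ. Distances between concepts under $P$ and $\hat P$ differ by at most $\varepsilon/2$, so the output is within ε of the target. □

## 5 The Precision of the Teacher

In this section $d$ is fixed, constants may depend on it, and $L=\ln(1/\varepsilon)$.

**Theorem 5:** *There is $c>0$ such that, for every atomless $P$ and every $\mathcal C$ of VC-dimension at most $d$, an oblivious student $(\varepsilon,\gamma)$-learns $\mathcal C$ with*

1. *$O(L+L^8\gamma^2/\varepsilon^{d+1})$ queries, whenever $\gamma\le c\,\varepsilon/L^2$;*
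2. *$2d+1$ queries, whenever $\gamma\le c\,(\varepsilon^d/L^4)^{2d+1}$.*

**Proof:** Write $f[s,t]=\int f(\mathbf 1_s-\mathbf 1_t)\,dP$. Call a pair of concepts *far* if their distance is at least $\varepsilon/2$.

For $0<\gamma\le\varepsilon/4$, it suffices to find $f_1,\dots,f_\ell:Y\to[-1,1]$ such that

$$\text{every far pair }s,t\text{ in a }\gamma\text{-net has }|f_i[s,t]|\ge10\gamma\text{ for some }i. \tag{4}$$

Indeed, any two concepts more than ε apart then have $|f_i[s,t]|\ge8\gamma$ for some $i$. Their distances to the set given by Lemma 2 differ by at least $6\gamma$, so they cannot both be consistent.

*A family with small overlap.* Order an $\varepsilon/8$-net $c_0,\dots,c_{n-1}$ as in Lemma 1(3), with $n=O(\varepsilon^{-d})$. If $n=1$ there is nothing to prove. Let $U$ be the list of functions $\mathbf 1_{c_b}-\mathbf 1_{c_a}$, one for each dyadic interval $[a,b]=[i2^l,(i+1)2^l]\subseteq[0,n-1]$ with $l\ge0$. Let $\Lambda=\Theta(L)$ bound the number of possible lengths.

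Intervals of one length use disjoint edges of the path. Hence, for an integer $H=\Theta(\varepsilon^{1-d}L^3)$,
$$\sum_{u\in U}|u(y)|\le H\qquad\text{for all }y.$$

Let $s,t$ be a far pair, with nearest net points $c_a,c_b$. Then
$$(\mathbf 1_{c_a}-\mathbf 1_{c_b})[s,t]\ge\rho(s,t)-\varepsilon/4\ge\varepsilon/4.$$
The function $\mathbf 1_{c_a}-\mathbf 1_{c_b}$ is a signed sum of at most $2\Lambda$ members of $U$. So, with $\alpha=\varepsilon/(16\Lambda)$,

$$\text{every far pair has }|u[s,t]|\ge2\alpha\text{ for some }u\in U. \tag{5}$$

*Part 1.* Fix $W\in[1,H]$. For a large constant $A$, put
$$p=W/H,\qquad T=AL\sqrt W,\qquad\gamma_W=\alpha/(20T).$$
Let $f=\sum_u\xi_u\beta_uu$. Here the $\xi_u$ are uniform on $[-1,1]$, the $\beta_u$ are Bernoulli with mean $p$, and all are independent.

For a far pair, condition on all the coefficients except that of the function in (5). This shows that $|f[s,t]|\ge\alpha$ with probability at least $p/2$. A $\gamma_W$-net can be taken of size $N=\varepsilon^{-O(1)}$. Take
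$$\ell=\lceil(2/p)\ln(4N^2)\rceil=O(HL/W)$$
independent copies of $f$. With probability at least $3/4$, every far pair of this net has $|f[s,t]|\ge\alpha$ for one of the copies.

For fixed $y$, the value $f(y)$ is a sum of independent centered terms. They are bounded by 1 and have total variance at most $W$. Bernstein's inequality gives
$$\Pr[|f(y)|>T]\le2\exp\Big(-\frac{T^2}{2W+2T/3}\Big)\le2\varepsilon^{A/2}.$$
Since $|f|\le H$, truncation to $[-T,T]$ changes $f$ by at most $2H\varepsilon^{A/2}$ in expected $L^1$ norm. The probability that it changes some copy by more than $\alpha/2$ is therefore at most $4\ell H\varepsilon^{A/2}/\alpha$. This is below $1/4$ for large $A$, as ℓ grows only logarithmically with $A$.

So for some outcome, the truncated copies, divided by $T$, satisfy (4) at precision $\gamma_W$. Now $\gamma_W=\gamma_1/\sqrt W$ and $\gamma_1=\Theta(\varepsilon/L^2)$. Given $\gamma\le\gamma_1$, choose $W=\min(H,\gamma_1^2/\gamma^2)$. Then $\gamma\le\gamma_W$, and
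$$\ell=O(L+HL\gamma^2/\gamma_1^2)=O(L+L^8\gamma^2/\varepsilon^{d+1}).$$

*Part 2.* This is the counting argument of [11, 15]. Take $2d+1$ independent copies of $f=H^{-1}\sum_u\xi_uu$. By (5), a given far pair has $|f[s,t]|<10\gamma$ with probability at most $5\gamma H/\alpha$. The expected number of pairs violating (4) is thus at most
$$(A_d\gamma^{-d})^2(5\gamma H/\alpha)^{2d+1}=A_d^2\,\gamma\,(5H/\alpha)^{2d+1}.$$
Since $H/\alpha=O(\varepsilon^{-d}L^4)$, this is less than 1 in the stated range. □

The first bound is tight up to its logarithmic factors. The proof uses the standard orthogonality method for statistical queries [6, 19].

**Theorem 6:** *For $0<\gamma\le\varepsilon\le1/6$ there are an atomless $P$ and a class of VC-dimension at most $d$ for which $(\varepsilon,\gamma)$-learning requires at least $\gamma^2/\big(6(6\varepsilon)^{d+1}\big)$ queries. This holds even for adaptive randomized students that succeed with probability $2/3$.*

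**Proof:** Choose a prime $q$ with $1/(6\varepsilon)\le q\le1/(3\varepsilon)$. Give $\mathbb F_q^d\times[0,1]$ the uniform distribution. The concepts are the $q^d$ graphs of affine maps $\mathbb F_q^{d-1}\to\mathbb F_q$, each multiplied by $[0,1]$.

Among any $d+1$ points of a hyperplane, one lies in the affine hull of the others. Hence no $d+1$ points are shattered. Distinct concepts are at distance at least $1/q>2\varepsilon$.

Put $e_t=\mathbf 1_t-1/q$. These functions are orthogonal for non-parallel hyperplanes. Within a parallel class, their Gram matrix is $q^{-1}$ times the identity minus $q^{-2}$ times the all-ones matrix. The full Gram matrix therefore has norm $1/q$, and $\sum_t\langle f,e_t\rangle^2\le1/q$ whenever $|f|\le1$.

For a query $h$, put $f=1-2\cdot\mathbf 1_h$. The teacher gives the default reply $P(h)+q^{-1}\int f\,dP$ whenever it is legal. Its error is $|\langle f,e_t\rangle|$, so it is illegal for at most $1/(q\gamma^2)$ targets.

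Fix the student's coins. All but $\ell/(q\gamma^2)$ targets receive only default replies. They lead to the same output, which is correct for at most one of them. Averaging over the coins gives $\ell/(q\gamma^2)+1\ge\frac23q^d$. Hence $\ell\ge\gamma^2q^{d+1}/6$. □

In particular, a bounded number of queries requires precision $O(\varepsilon^{(d+1)/2})$ in the worst case. At precision $\varepsilon^{(d+1)/2}/L^4$, logarithmically many queries suffice for small ε.

## 6 The Relation to Kolmogorov's Superposition Theorem

Kolmogorov [13] proved that every continuous function on $[0,1]^d$ can be written as $\sum_{j=1}^{2d+1}\Phi_j\big(\sum_i\psi_{ji}(x_i)\big)$, with continuous $\Phi_j$ and fixed continuous $\psi_{ji}$. Ostrand [17] extended this to finite products of compact metric spaces, allowing arbitrary continuous inner functions on each factor. For a concept class we ask that the inner functions be additive over the domain $Y$. In this section $P$ may have atoms.

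**Definition 3:** *A* simple weighing *is a function $t\mapsto\int_tg\,dP$ on $K$, where $g$ is a probability density with finitely many values. A* weighing *is a uniform limit of simple weighings.*

When $P$ is atomless, Lemma 2 shows that every weighing is a uniform limit of rescaled and shifted distance functions. It need not itself be such a function.

**Theorem 7:** *Let $\mathcal C$ have VC-dimension at most $d$, and let $P$ be any distribution. There are weighings $\varphi_1,\dots,\varphi_{2k+1}$ such that every continuous $F:K\to\mathbb R$ has a representation*
$$F(t)=\sum_{j=1}^{2k+1}\Phi_j(\varphi_j(t))$$
*with continuous $\Phi_j:[0,1]\to\mathbb R$. In particular, $2d+1$ terms always suffice.*

**Proof:** We follow Kahane's category argument [12]. The new step is density, which comes from Theorem 1.

Put $r=2k+1$. The weighings form a complete metric space $\mathcal W$ under the uniform norm. For a continuous $F$ with $\|F\|=1$, let $\mathcal U_F$ consist of the tuples $(\varphi_j)\in\mathcal W^r$ for which there are continuous $\Phi_j$ with
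$$\|\Phi_j\|\le\frac1r,\qquad\Big\|F-\sum_j\Phi_j\circ\varphi_j\Big\|<1-\frac1{2r}. \tag{6}$$
This set is open, since the $\Phi_j$ are uniformly continuous. We show that it is dense.

*Perturbing the weighings.* Take simple weighings $\varphi_j$ with densities $g_j\le G$, and let $0<\beta<1$. Let $\mathcal A$ be a partition into $a$ sets, on each of which all the $g_j$ are constant. Choose $\eta\le\beta/(aG)$ so small that
$$\rho(s,t)\le2\eta\ \Longrightarrow\ |F(s)-F(t)|<\frac1{2r}.$$
Take $m=m_0$ from Theorem 1.

Consider the vectors $w\in\mathbb R^m$ such that each $mw_i$ is a value of some $g_j$, and $|\sum_iw_i-1|\le\beta$. There are finitely many. For each, fix a probability vector $w'$ with $\|w'-w\|_1\le2\beta$ whose $2^m$ subset sums are distinct. This is possible because such vectors are dense in the simplex. Choose $\zeta\le\eta/2$ smaller than one third of every gap between subset sums of every $w'$.

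Now take the cells $B_{ji}$ of Theorem 1. Let $w_{ji}$ be the value of $g_j$ on $B_{ji}$, divided by $m$. Then
$$\sum_iw_{ji}P(t\mid B_{ji})=\sum_{A\in\mathcal A}g_j(A)\,P_j(t\cap A),$$
which by item 3 is within β of $\varphi_j(t)$. In the same way, $\sum_iw_{ji}$ is within β of 1. Hence
$$\varphi'_j(t)=\sum_iw'_{ji}P(t\mid B_{ji})$$
is a weighing within $3\beta$ of $\varphi_j$.

*The outer functions.* If $t$ cuts no cell of group $j$, then $\varphi'_j(t)$ is within ζ of the subset sum specified by its labels. The closed intervals of radius ζ around these sums are disjoint. For each label vector that occurs, choose $s\in K$ having those labels, and set $\Phi_j=F(s)/r$ on the corresponding interval. Extend $\Phi_j$ continuously, keeping $\|\Phi_j\|\le1/r$.

Fix $t\in K$. If $t$ cuts no cell of group $j$, its distance from the chosen $s$ is at most $2\zeta+\eta\le2\eta$. In that case
$$|F(t)/r-\Phi_j(\varphi'_j(t))|<1/(2r^2).$$
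There are at most $k$ other indices, and for each the difference is at most $2/r$. The total error is less than
$$\frac1{2r}+\frac{2k}r=1-\frac1{2r}.$$
As $K$ is compact, (6) holds. This proves density.

*Iteration.* By Baire's theorem, some tuple $(\varphi_j)$ lies in $\mathcal U_F$ for every $F$ in a countable dense subset of the unit sphere of $C(K)$. By approximation and scaling, every continuous $F$ then admits functions $\Phi_j$ with $\|\Phi_j\|\le\|F\|/r$ that leave a remainder of norm at most $(1-1/(4r))\|F\|$. Apply this to the successive remainders. The resulting series of outer functions converge uniformly, and their sums represent $F$. □

**Example 4:** Give $\{1,\dots,d\}\times[0,1]$ the uniform distribution, and take the concepts $t_x=\bigcup_i\{i\}\times[0,x_i)$ for $x\in[0,1]^d$. The VC-dimension is $d$, and $K$ is the cube. Every weighing has the form $\sum_i\psi_i(x_i)$ with $\psi_i$ continuous and nondecreasing. Theorem 7 thus gives Kolmogorov's theorem.

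Sternfeld [18] proved that, for $d\ge2$, no $2d$ fixed continuous inner functions can represent all continuous functions on the cube in this way. So the number $2d+1$ in Theorem 7 is optimal for every $d\ge2$.

Passing to subgraphs allows infinitely many variables.

**Corollary 3:** *Let $\mathcal F$ be a class of measurable functions from a probability space $(Z,Q)$ to $[0,1]$, with pseudo-dimension at most $d$. Every continuous functional on the $L^1$-closure of $\mathcal F$ has the form $\sum_{j=1}^{2d+1}\Phi_j(\varphi_j(f))$ with continuous $\Phi_j$. The $\varphi_j$ do not depend on the functional. Each is a uniform limit of maps $f\mapsto\int\psi(z,f(z))\,dQ(z)$, with ψ continuous and nondecreasing in its second argument.*

**Proof:** The subgraphs $\{(z,u):u<f(z)\}$ have VC-dimension at most $d$. Under the product of $Q$ and Lebesgue measure, their distances are the $L^1$ distances of the functions. Apply Theorem 7, and put $\psi(z,x)=\int_0^xg(z,u)\,du$ for a simple density $g$. □

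Three questions remain open. For general classes we have not decided between $d$ and $d+1$ adaptive queries, or between $2d$ and $2d+1$ oblivious ones. We also do not know whether Theorem 2 holds at a precision polynomial in ε.
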